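\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Nested Sparse Regression Codes Are Optimal Among Isotropic Codes for Single-Hop Gaussian Networks with Transmitter States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse regression codes can implement superposition and binning. We show that, for a large class of codes and networks, these two operations are all that is needed. The networks are single-hop, scalar and Gaussian, with any number of terminals and arbitrary demands. Each message originates at one transmitter. Each transmitter has its own independent Gaussian state, which it alone knows, non-causally, and which is added to its signal before the channel gains. The codes are \emph{isotropic}: each encoder is arbitrary, but is turned by its own independent, uniformly random rotation, known to the receivers. We give a finite-dimensional description of the capacity region of isotropic codes, with a strong converse. Every point of the region is approached by layered nested sparse regression codes with polynomial-size dictionaries, an outer code, and minimum-distance encoding and decoding. For the symmetric doubly dirty multiple-access channel with fixed power $P$ and state variance $\sigma^2\to\infty$, the isotropic sum capacity is $(1+o(1))P/\sigma^2$. The non-vanishing rates of lattice codes on this channel are therefore lost, under any decoder, when the two codes are rotated independently.
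\end{abstract}

\section{Introduction}
Most coding theorems for Gaussian networks are assembled from three parts:
\begin{enumerate}
\item good point-to-point channel codes and quantizers,
\item superposition,
\item binning.
\end{enumerate}
Sparse regression codes (SPARCs) supply the first part with a dictionary of polynomial size \cite{JB12,VT17}. Venkataramanan and Tatikonda \cite{VT12} obtained the other two by adding codewords from different dictionaries and by cutting the sections of a dictionary into subsections; see also \cite{VTB19}. They proposed to build codes for larger networks from a library of such modules.

This proposal raises the question of whether the library is complete. Against unrestricted competition it is not. On the doubly dirty multiple-access channel, each of two transmitters knows one of two additive interference signals. Philosof, Zamir, Erez and Khisti \cite{PZEK11} showed that the rates of Costa's binning scheme \cite{Costa83} vanish as the interference grows, while two users who share a lattice keep a positive rate; see also \cite{PZ09}. This is usually attributed to the linearity of lattice codes, which SPARCs lack. But the lattice scheme differs from a SPARC scheme in two ways: each code has internal structure, and the two codes are aligned with each other. If internal structure helped by itself, the library would be missing a module.

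In this paper we show that it does not help. We allow each transmitter an arbitrary encoder, and remove alignment by rotating the encoders independently at random. The receivers know all the encoders and rotations. SPARCs with independent Gaussian dictionaries are unchanged in law by this operation. For single-hop scalar Gaussian networks with an independent Gaussian state added at each transmitter, Theorem~\ref{thm:main} determines the capacity region of these isotropic codes and shows that layered nested SPARCs approach all of it. The model contains the dirty paper, multiple-access and broadcast channels of \cite{VT12}. It also contains dirty multiple-access, interference and X channels, whose unrestricted capacity regions are not known in general.

The closest earlier converses are those of Baccelli, El Gamal and Tse \cite{BET11} for Gaussian point-to-point codes, and of Bandemer, El Gamal and Kim \cite{BEK15} for i.i.d.\ superposition ensembles. Both concern networks without states, and both fix the encoder ensemble and optimize the decoders. Our converse has to find the layers and the bins inside an encoder about which nothing is assumed. It does so in two steps.

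The layers come from a formula for the information in a sum of independently rotated signals (Section~\ref{sec:sum}). Formulas of this type were predicted by the replica method \cite{TCVS13} and, in wide generality, by Reeves \cite{Reeves17}. For i.i.d.\ signals they were proved for special matrix ensembles in \cite{BMMK18} and at high temperature in \cite{LFSW24}. We need arbitrary signal laws, so we give a full proof. It follows the Hamilton--Jacobi approach to inference \cite{CMX22} and uses Costa's concavity of entropy power \cite{Costa85}. The description of superposition codes by their information curves goes back at least to \cite{BS13}.

The bins come from a lower bound on the power needed to move a Gaussian state onto a code with given layers (Section~\ref{sec:state}). We derive it from an inequality of Erbar, Kuwada and Sturm for the heat flow \cite{EKS15}. The bound equals the power spent by a layered nested SPARC, for any number of layers. Transportation inequalities were used earlier for interference channels by Polyanskiy and Wu \cite{PW16}.

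Section~\ref{sec:sparc} gives the packing and covering properties of SPARCs. Section~\ref{sec:main} states the main theorem and proves achievability, and Section~\ref{sec:conv} completes the converse. Isotropy is a real restriction: it excludes coordinated time-sharing and constellations on shared coordinate axes, as well as shared lattices. As in \cite{VT12}, encoding and decoding are by minimum distance, and we make no claim about running time.

\emph{Notation}: Logarithms are natural, and $C(x)=\frac12\log(1+x)$. For $\mb{x}\in\mathbb{R}^n$ we write $\abs{\mb{x}}=\norm{\mb{x}}/\sqrt n$. The letter $\mb{Z}$ denotes standard Gaussian noise, independent of everything else. The order $\preceq$ is the semidefinite order, and monotonicity of matrices refers to it. The information density is $\imath(U;Y|W)=\log[p(Y|U,W)/p(Y|W)]$. Limits are as $n\to\infty$ unless stated otherwise.

\section{Sparse Regression Codes}\label{sec:sparc}
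Fix $b>0$ and let $L=\lfloor n/(b\log n)\rfloor$. A design matrix $\mb{A}$ has $n$ rows, $L$ sections of $M$ columns, and i.i.d.\ $\mc{N}(0,1)$ entries. The codewords are $\mb{U}=\mb{A}\beta$, where $\beta$ has one entry $1/\sqrt L$ in each section and is zero elsewhere. The code has rate $R>0$ if $(L/n)\log M\to R$, in which case $M=n^{bR+o(1)}$. Rate zero means $M=1$.

A \emph{nested} SPARC \cite{VT12} with message rate $m$ and bin rate $r$ has $\lceil e^{nm/L}\rceil$ subsections in each section, with $\lceil e^{nr/L}\rceil$ columns in each subsection. Choosing one subsection in every section gives a \emph{bin}. Each bin is a SPARC of rate $r$, and the whole code is a SPARC of rate $m+r$.

The next two lemmas are multi-layer versions of the channel coding and compression theorems of \cite{JB12} and \cite{VT17}.

\begin{lem}[Packing]\label{lem:pack}
Let $\mb{Y}=\sum_i\sqrt{Q_i}\,\mb{A}_i\beta_i+\mb{Z}$, where the $\beta_i$ are fixed and the $\mb{A}_i$ define finitely many independent SPARCs of rates $R_i>0$. Suppose that $\sum_{i\in\mc{J}}R_i<C(\sum_{i\in\mc{J}}Q_i)$ for every non-empty $\mc{J}$. Then there are $c_0,b_0>0$ such that, for $b\ge b_0$, large $n$ and all $t\ge1$, the joint minimum-distance decoder errs in $t$ or more sections with probability at most $e^{-c_0tn/L}$.
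\end{lem}
\begin{IEEEproof}
Choose $\theta\in(0,1)$ such that
\[ (1+2\theta)\sum_i\alpha_iR_i\le C\Big(\sum_i\frac{\alpha_iQ_i}{1+\theta}\Big) \]
for all $\alpha_i\in\{0,1\}$. By concavity this also holds for all $\alpha_i\in[0,1]$.

Fix a set of $t$ sections, containing a fraction $\alpha_i$ of those of code $i$. Consider the competitors that differ from the true codeword in exactly these sections. After the common columns are subtracted, each competitor is an i.i.d.\ $\mc{N}(0,\sum_i\alpha_iQ_i)$ vector independent of the true codeword and the noise. Gallager's bound \cite{Gal68} needs only this pairwise independence. It bounds the probability that one of them wins by
\[ \exp\Big(n\theta\sum_i\alpha_i(R_i+o(1))-n\theta\, C\Big(\sum_i\frac{\alpha_iQ_i}{1+\theta}\Big)\Big)\le e^{-\theta^2R_{\min}tn/L}. \]
For large $n$ there are at most $n^t\le e^{tn/(bL)}$ such sets. Sum over $t$, with $b_0=2/(\theta^2R_{\min})$ and $c_0=\theta^2R_{\min}/3$.
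\end{IEEEproof}

\begin{lem}[Covering]\label{lem:cover}
Let $\mb{A}_1,\dots,\mb{A}_q$ define independent SPARCs of rates $r_i\ge0$, and let $\mb{S}\sim\mc{N}(0,\sigma^2\mb{I})$ be independent of them. Put $w_0=\sigma^2>0$, $w_i=w_{i-1}e^{-2r_i}$ and $\Delta_i=w_{i-1}-w_i$. For every $\eta>0$ and all sufficiently large $b$,
\[ P\Big(\min_{\beta}\Big\lvert\mb{S}-\sum_i\sqrt{\Delta_i}\,\mb{A}_i\beta_i\Big\rvert^2>w_q+\eta\Big)\to0 . \]
\end{lem}
\begin{IEEEproof}
Drop the layers with $r_i=0$, and let $r=\sum_ir_i$. Define the \emph{planted law} by drawing the $\beta_i$ uniformly and setting
\begin{equation}\label{eq:planted}
\mb{S}=\sum_i\sqrt{\Delta_i}\,\mb{A}_i\beta_i+\sqrt{w_q}\,\mb{Z}.
\end{equation}
We have $r_i=C(\Delta_i/w_i)$ and $w_i\ge w_q+\sum_{l\in\mc{J},\,l>i}\Delta_l$. A telescoping sum then gives $\sum_{\mc{J}}r_i\le C(\sum_{\mc{J}}\Delta_i/w_q)$.

If the noise variance in \eqref{eq:planted} is lowered to $(1-\epsilon)w_q$, Lemma~\ref{lem:pack} therefore applies for large $b$, and Fano's inequality gives $I(\beta;\mb{S}|\mb{A})=nr-o(n)$. Mutual information is concave in the signal-to-noise ratio. So at noise variance $w_q$ it is at least $(1-\epsilon)nr-o(n)$.

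The relative entropy of the planted law of $(\mb{A},\mb{S})$ from the true law equals $nr-I(\beta;\mb{S}|\mb{A})$, which is $O(\epsilon n)$. Let $d$ be the Euclidean distance from $\mb{S}$ to the code. The event $d\le\sqrt{nw_q}+\sqrt{n\epsilon}$ has planted probability tending to one. By data processing, its true probability is at least $e^{-O(\epsilon n)}$. Under the true law, $d$ is a $\sqrt2\sigma$-Lipschitz function of the standard Gaussian array $(\mb{A},\mb{S}/\sigma)$. Gaussian concentration now gives $d\le\sqrt{nw_q}+O(\sqrt{n\epsilon})$ with probability tending to one. The implied constants do not depend on $b$ or $\epsilon$, so it suffices to take $\epsilon$ small.
\end{IEEEproof}

\section{SPARC for Gaussian Networks with States}\label{sec:main}
There are $K$ transmitters and $q$ receivers. The messages $W_a$, indexed by a finite set $\mc{M}$, are independent, and $W_a$ is uniform on $\lceil e^{nR_a}\rceil$ values. Transmitter $j$ holds the messages in $\mc{M}_j$, and these sets partition $\mc{M}$. Receiver $k$ demands the messages in $\mc{D}_k$, and every message is demanded by some receiver. For $\mc{A}\subseteq\mc{M}$, write $R(\mc{A})=\sum_{a\in\mc{A}}R_a$.

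The states $\mb{S}_j\sim\mc{N}(0,\sigma_j^2\mb{I})$, with $\sigma_j\ge0$, are independent of each other and of the messages. Only transmitter $j$ knows $\mb{S}_j$, and it knows it in advance. Receiver $k$ observes
\[ \mb{Y}_k=\sum_{j=1}^Kh_{kj}\mb{T}_j+\mb{Z}_k,\qquad \mb{T}_j=\mb{X}_j+\mb{S}_j, \]
where the $h_{kj}$ are fixed real gains. A \emph{failure} occurs if some receiver makes an error or some input has $\abs{\mb{X}_j}^2>P_j$.

\begin{defi}[Isotropic ensemble]
Choose any encoders $f_1,\dots,f_K$, possibly at random and jointly. Independently, draw i.i.d.\ Haar-distributed rotations $\mb{O}_1,\dots,\mb{O}_K\in SO(n)$. Transmitter $j$ sends
\[ \mb{X}_j=\mb{O}_j\,f_j(W_{\mc{M}_j},\mb{O}_j^{-1}\mb{S}_j). \]
The decoders are arbitrary and may depend on all the encoders and rotations. The failure probability is averaged over the ensemble.
\end{defi}

We first describe the scheme informally. Transmitter $j$ ranks the receivers and uses $q$ layers. The receiver ranked $i$ decodes the first $i$ layers. Layer $i$ has power $Q_{ji}$ and carries message rate $m_{ji}$. It also has bin rate $r_{ji}$, which is used to quantize a part of the state of variance $\Delta_{ji}$. The unquantized part of the state is rescaled to power $Q_{j,q+1}$ and is decoded by nobody. The transmitter pays only for changing the amplitude of each part from $\sqrt{\Delta_{ji}}$ to $\sqrt{Q_{ji}}$.

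\begin{defi}[The region $\mc{R}(P)$]\label{def:region}
For each $j$, choose a permutation $k\mapsto d_{kj}$ of $\{1,\dots,q\}$ and non-negative numbers $(Q_{ji})_{i\le q+1}$ and $(m_{ji},r_{ji})_{i\le q}$. Set
\begin{gather*}
w_{j0}=\sigma_j^2,\qquad w_{ji}=w_{j,i-1}e^{-2r_{ji}}\ \ (i\le q),\qquad w_{j,q+1}=0,\qquad \Delta_{ji}=w_{j,i-1}-w_{ji},\\
\mc{A}_{ji}=\mc{M}_j\cap\bigcup_{k:\,d_{kj}\le i}\mc{D}_k,\qquad N_k=1+\sum_jh_{kj}^2\sum_{i>d_{kj}}Q_{ji}.
\end{gather*}
A rate vector belongs to $\mc{R}(P)$ if, for some such choice,
\begin{align}
\sum_{i=1}^{q+1}\big(\sqrt{Q_{ji}}-\sqrt{\Delta_{ji}}\big)^2&\le P_j&&\text{for all }j,\label{eq:power}\\
R(\mc{A}_{ji})&\le\sum_{l\le i}m_{jl}&&\text{for all }j\text{ and }i\le q,\label{eq:msg}\\
\sum_{(j,i)\in\mc{J}}(m_{ji}+r_{ji})&\le C\Big(\frac1{N_k}\sum_{(j,i)\in\mc{J}}h_{kj}^2Q_{ji}\Big)&&\text{for all }k\text{ and }\mc{J}\subseteq\{(j,i):i\le d_{kj}\}.\label{eq:dec}
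\end{align}
\end{defi}

\begin{thm}\label{thm:main}
Consider any network of the form above.
\begin{enumerate}
\item[(a)] If $R\in\mc{R}(P)$, then for every $\delta>0$ and all sufficiently large $b$ there is an isotropic ensemble with rates $(R_a-\delta)_+$ and power limits $P_j+\delta$ whose failure probability tends to zero. Each transmitter uses $q$ nested SPARCs, with an outer code on the subsection indices. Quantization and decoding are by minimum distance.
\item[(b)] If $R\notin\mc{R}(P)$, then for every sequence of isotropic ensembles with rates $R_a$ and power limits $P_j$, the failure probability tends to one.
\end{enumerate}
\end{thm}

For bounded $P$, conditions \eqref{eq:power} and \eqref{eq:dec} confine the parameters to a compact set. Hence $\{(R,P):R\in\mc{R}(P)\}$ is closed, and the slack $\delta$ leaves no gap between the two parts. We call $\mc{R}(P)$ the isotropic capacity region. Without states, it is given by Han--Kobayashi rate splitting \cite{HK81} with Gaussian codebooks and no time-sharing.

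\begin{corr}\label{cor:mac}
Consider the dirty multiple-access channel $\mb{Y}=\sum_j(\mb{X}_j+\mb{S}_j)+\mb{Z}$, with one message per transmitter and $\sigma_j>0$. Its isotropic capacity region consists of the rates for which there are $Q_j,v_j\ge0$ and $w_j\in(0,\sigma_j^2]$ with
\begin{gather*}
\Big(\sqrt{Q_j}-\sqrt{\sigma_j^2-w_j}\Big)^2+\big(\sqrt{v_j}-\sqrt{w_j}\big)^2\le P_j\quad\text{for all }j,\\
\sum_{j\in\mc{J}}\Big(R_j+\frac12\log\frac{\sigma_j^2}{w_j}\Big)\le C\Big(\frac{\sum_{j\in\mc{J}}Q_j}{1+\sum_jv_j}\Big)\quad\text{for all }\mc{J}.
\end{gather*}
For two users with a common fixed power $P>0$ and a common state variance $\sigma^2\to\infty$, the isotropic sum capacity is $(1+o(1))P/\sigma^2$.
\end{corr}

By comparison, a shared lattice achieves the sum rate $[\frac12\log(\frac12+P)]_+$ for every $\sigma$ \cite{PZEK11}.

\begin{IEEEproof}
The region is the case $q=1$ of Definition~\ref{def:region}. For two users, the choice $Q_j=4P$ and $v_j=w_j=\sigma^2-P$ gives the sum rate $(1+o(1))P/\sigma^2$.

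For the upper bound, let $x^2=(w_1+w_2)/2$ and $y^2=\sigma^2-x^2$, with $x,y\ge0$. The power constraints, the triangle inequality and $w_1w_2\le x^4$ give
\[ e^{2(R_1+R_2)}\le\frac{x^4}{\sigma^4}\Big(1+\frac{2(y+\sqrt P)^2}{1+2(x-\sqrt P)_+^2}\Big). \]
By Cauchy--Schwarz, $x^2\le(P+\frac12)(1+2(x-\sqrt P)_+^2)$. So the right side is at most one if $\sigma^2\ge P$ and $x\le\kappa\sigma$, where $\kappa>0$ depends only on $P$. If $x>\kappa\sigma$, the denominator is at least $2x^2/(1+\epsilon)$ with $\epsilon=O(1/\sigma)$. Then $\log(1+u)\le u$ yields
\[ 2(R_1+R_2)\le\frac{(1+\epsilon)(y+\sqrt P)^2-2y^2}{\sigma^2}\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{2P}{\sigma^2}. \]
\end{IEEEproof}

\emph{Proof of Theorem \ref{thm:main}(a)}:

Take parameters satisfying \eqref{eq:power}--\eqref{eq:dec}. If $\sigma_j=0$, we may set $Q_{j,q+1}$ and all the $r_{ji}$ to zero. Multiply all rates, including the $m_{ji}$ and $r_{ji}$, by a factor slightly below one. We can arrange that each $R_a$ falls by at most $\delta/2$ and that \eqref{eq:power} holds with $P_j+\delta/2$. Now \eqref{eq:dec} is strict whenever its left side is positive. Give layer $(j,i)$ an independent nested SPARC $\mb{A}_{ji}$ with message rate $m_{ji}$ and bin rate $r_{ji}$.

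\emph{Encoder}: In each layer with $m_{ji}>0$, restrict the $L$ subsection indices to a code of Hamming distance greater than $2\alpha L$. The alphabet grows with $n$, so by the Gilbert--Varshamov bound this costs a fraction $2\alpha+o(1)$ of the message rate. Fix $\alpha>0$ so small that each rate loses less than a further $\delta/2$.

Transmitter $j$ lists the bits of $\mc{A}_{j1}$, then those of $\mc{A}_{j2}\setminus\mc{A}_{j1}$, and so on, and fills its layers in order. By \eqref{eq:msg}, the first $i$ layers contain $\mc{A}_{ji}$. This selects a bin in every layer. Within these bins the transmitter chooses codewords $\mb{U}_{ji}=\mb{A}_{ji}\beta_{ji}$ to minimize the norm of
\[ \mb{V}_j=\mb{S}_j-\sum_{i\le q}\sqrt{\Delta_{ji}}\,\mb{U}_{ji}. \]
It sends $\mb{X}_j=\mb{T}_j-\mb{S}_j$, where
\[ \mb{T}_j=\sum_{i\le q}\sqrt{Q_{ji}}\,\mb{U}_{ji}+\sqrt{Q_{j,q+1}/w_{jq}}\;\mb{V}_j . \]
The last term is omitted if $\sigma_j=0$. Rotating this encoder amounts to rotating its design matrices, which does not change their law. So the ensemble is isotropic.

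\emph{Decoder}: Receiver $k$ decodes the layers with $i\le d_{kj}$ jointly, by minimum distance over their full codebooks. It then decodes the outer codes. A layer of total rate zero has one codeword, which is subtracted.

\emph{Error Analysis}: The vector $\mb{V}_j$ depends on the design matrices, so Lemma~\ref{lem:pack} does not apply directly. Fix the messages and consider first the planted law. Under it, the $\beta_{ji}$ are uniform in their bins and each $\mb{S}_j$ is generated as in \eqref{eq:planted}. The $\mb{V}_j$ are then Gaussian and independent of the design matrices.

Under this law, receiver $k$ sees the layers it decodes in independent Gaussian noise of variance $N_k$. Also, $\mb{X}_j$ is i.i.d.\ Gaussian with variance at most $P_j+\delta/2$. By Lemma~\ref{lem:pack} with $t=\lceil\alpha L\rceil$ and a chi-squared tail bound, the planted failure probability is at most $e^{-c_1n}$ for large $n$. The constant $c_1>0$ is the same for all large $b$.

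Given the design matrices, the true density of $((\beta_{ji})_i,\mb{S}_j)$ with respect to the planted one is at most
\[ e^{n\sum_ir_{ji}+o(n)}\Big(\frac{w_{jq}}{\sigma_j^2}\Big)^{n/2}\exp\Big(\frac{\norm{\mb{V}_j}^2}{2w_{jq}}-\frac{\norm{\mb{S}_j}^2}{2\sigma_j^2}\Big)=\exp\Big(\frac n2\Big[\frac{\abs{\mb{V}_j}^2}{w_{jq}}-\frac{\abs{\mb{S}_j}^2}{\sigma_j^2}\Big]+o(n)\Big). \]
If $\sigma_j=0$, the two laws coincide. By Lemma~\ref{lem:cover}, for large $b$ each of these $K$ densities is at most $e^{c_1n/(2K)}$ with true probability tending to one. The true failure probability is therefore at most $o(1)+e^{-c_1n/2}$.
\hfill$\blacksquare$

\section{Sums of Independently Rotated Signals}\label{sec:sum}
In this section every signal $\mb{T}\in\mathbb{R}^n$ satisfies $\abs{\mb{T}}^2\le B$, for a constant $B$ independent of $n$. All statements also apply along subsequences.

\begin{fact}\label{fact:hess}
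\cite{PP09,RPD18} Let $\xi$ be a bounded random vector, let $\Lambda\succ0$, and put $\Sigma=\operatorname{Cov}(\xi\mid\Lambda^{1/2}\xi+\mb{Z})$. The first and second derivatives of $\Lambda\mapsto I(\xi;\Lambda^{1/2}\xi+\mb{Z})$ in a symmetric direction $D$ are $\frac12\Ex\tr(\Sigma D)$ and $-\frac12\Ex\tr(\Sigma D\Sigma D)$. In particular this function is concave. Moreover, $\Ex\Sigma$ is non-increasing in $\Lambda$, and $\Ex\Sigma\preceq\Lambda^{-1}$.
\end{fact}

\begin{defi}[Profile]
A signal $\mb{T}$ has \emph{profile} $\psi$ given a side variable $W$ if $\frac1n\imath(\mb{T};\sqrt s\,\mb{T}+\mb{Z}|W)\to\psi(s)$ in probability for every $s\ge0$. The \emph{transform} of $\psi$ is
\[ \rho(v)=\sup_{s\ge0}\,[\psi(s)-C(sv)],\qquad v\ge0 . \]
\end{defi}

One can think of $\rho(v)$ as the rate of the layers that must be decoded to leave residual power $v$. The normalized information density is $O(1+\abs{\mb{Z}})$, so $\psi$ is also the limit of the normalized mutual information. The transform is non-negative, non-increasing, convex and lower semicontinuous, and may be infinite at $0$. If $\limsup\Ex\abs{\mb{T}}^2\le p$, then $\psi(s)\le C(sp)$, so $\rho(p)=0$.

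\begin{lem}\label{lem:dual}
For every $s\ge0$, $\psi(s)=\min_{v\ge0}[\rho(v)+C(sv)]$. The smallest minimizer $v^*(s)$ is determined by the right derivative of $\psi$, through $2\psi'(s+)=v^*/(1+sv^*)$. For $v\le v^*(s)$, the supremum defining $\rho(v)$ may be restricted to $[s,\infty)$.
\end{lem}
\begin{IEEEproof}
By Fact~\ref{fact:hess} and Cauchy--Schwarz, the normalized mutual information $\psi_n$ satisfies $\psi_n''\le-2(\psi_n')^2$. Hence $e^{2\psi}$ is concave, which is Costa's theorem \cite{Costa85}. It is non-decreasing and equals one at zero. Its right tangent at $s$ therefore has the form $t\mapsto\kappa(1+tv^*)$ with $\kappa\ge1$ and $v^*\ge0$. Thus $\rho(v^*)=\frac12\log\kappa$, and $v^*$ attains the value $\psi(s)$. For any other minimizer $u$, the function $t\mapsto\rho(u)+C(tu)$ lies above $\psi$ and touches it at $s$, so $u\ge v^*$.

Finally, $C(tv^*)-C(tv)$ is non-decreasing in $t$ when $v\le v^*$. So for $t\le s$,
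\[ \psi(t)-C(tv)\le\rho(v^*)+C(tv^*)-C(tv)\le\psi(s)-C(sv). \]
\end{IEEEproof}

\begin{thm}\label{thm:sum}
Let the pairs $(\mb{T}_j,W_j)$, $j\le K$, be independent. Suppose that $\mb{T}_j$ has a profile given $W_j$, with transform $\rho_j$. Let the $\mb{O}_j$ be independent Haar rotations, independent of these pairs, and let $\mb{Y}=\sum_jh_j\mb{O}_j\mb{T}_j+\mb{Z}$. Then, in probability,
\[ \frac1n\,\imath\big((\mb{T}_j)_j;\mb{Y}\mid(W_j,\mb{O}_j)_j\big)\to\min_{v\ge0}\Big[\sum_j\rho_j(v_j)+C\Big(\sum_jh_j^2v_j\Big)\Big]. \]
\end{thm}

The main case is $K=2$. We show that the limiting information and the proposed formula solve the same first-order equation with the same boundary values.

\subsection{Concentration and Conditioning}\label{sec:tools}
Let $\mb{T}=(\mb{T}_1,\mb{T}_2)$ have any joint law $\mu$. Let $\mb{O}$ be an independent Haar rotation, and put $\xi=(\mb{T}_1,\mb{O}\mb{T}_2)$. For
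\[ \Gamma=\begin{pmatrix}a_1&c\\c&a_2\end{pmatrix}\succeq0, \]
let $\mb{Y}_\Gamma=(\Gamma^{1/2}\otimes\mb{I})\xi+\mb{Z}$ and $\imath(\Gamma)=\imath(\mb{T};\mb{Y}_\Gamma|\mb{O})$. Explicitly,
\[ \imath(\Gamma)=-\log\int e^{-\norm{\mb{u}}^2/2-\langle\mb{Z},\mb{u}\rangle}\mu(d\mb{t}'),\qquad\mb{u}=(\Gamma^{1/2}\otimes\mb{I})\big(\mb{T}_1-\mb{t}_1',\,\mb{O}(\mb{T}_2-\mb{t}_2')\big). \]
Put $\phi_{\mb{t}}(\Gamma)=\frac1n\Ex[\imath(\Gamma)\mid\mb{T}=\mb{t}]$. A single signal is the special case $\Gamma=\operatorname{diag}(s,0)$. We use three observations.

\emph{Concentration}: The following bounds are uniform in $\mu$, $\mb{t}$ and bounded $\Gamma$. The function $\phi_{\mb{t}}$ is $O(1)$ and is $O(1)$-Lipschitz in $\Gamma^{1/2}$. The variable $\imath(\Gamma)$ is $O(\sqrt n)$-Lipschitz in $\mb{Z}$, and its mean over $\mb{Z}$ is $O(n)$-Lipschitz in $\mb{O}$ for the Frobenius norm. The Poincar\'e constant is $1$ for the Gaussian measure and $O(1/n)$ for $SO(n)$ \cite{Meckes19}. Hence $\operatorname{Var}(\imath(\Gamma)\mid\mb{T}=\mb{t})=O(n)$.

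\emph{Conditioning}: Let $\mc{B}$ be an event determined by variables that affect $\mb{Y}$ only through the channel input. Conditioning the law on $\mc{B}$ changes $\imath(\mb{T};\mb{Y}|W)$ by $\log P(\mc{B}|W)-\log P(\mc{B}|\mb{Y},W)$. We have $\Ex[1/P(\mc{B}|\cdot)\mid\mc{B}]\le1/P(\mc{B})$. By Jensen's inequality, the mean absolute change under the conditioned law is at most $2\log(1/P(\mc{B}))$. This is $o(n)$ if $P(\mc{B})\ge e^{-o(n)}$.

\emph{Cells}: Take countably many functions, each bounded uniformly in $n$. Round the first $\ell_n$ of them to multiples of $1/\ell_n$, where $\ell_n\to\infty$ slowly. This divides the sample space into $e^{o(n)}$ cells. If one cell is chosen for each $n$, then along a subsequence each function converges to a constant, uniformly on the chosen cells.

\subsection{An Equation for the Limit}
We define the gradient matrix $E$ of a function $F(\Gamma)$ by $dF=\frac12\tr(E\,d\Gamma)$, and put
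\[ H(E)=E_{12}+c\det E . \]

\begin{defi}
A continuous concave function $F$ on $\{\Gamma\succeq0\}$ is \emph{admissible} if $0\le F(\Gamma)\le\log(1+B\tr\Gamma)$ and the following holds for every $\Gamma\succ0$ with $c>0$. For all but countably many $\tau>0$, $F$ is differentiable at $\Gamma+\tau\mb{I}$. Its gradient matrices $E(\tau)$ at these points are non-increasing in $\tau$, and
\[ 0\preceq E(\tau)\preceq\Gamma^{-1},\qquad\tr E(\tau)\le2B,\qquad H(E(\tau))=0 . \]
\end{defi}

\begin{lem}\label{lem:limit}
If $\imath(\Gamma)/n$ converges in $L^1$ to a deterministic $F(\Gamma)$, uniformly on bounded sets, then $F$ is admissible.
\end{lem}
\begin{IEEEproof}
Let $\Sigma=\operatorname{Cov}(\xi\mid\mb{Y}_\Gamma,\mb{O})$, with $n\times n$ blocks $\Sigma_{jl}$. Let $\hat E$ be the $2\times2$ matrix with entries $\frac1n\tr\Sigma_{jl}$, so that $\tr\hat E\le2B$. By Fact~\ref{fact:hess}, $F_n=\frac1n\Ex\,\imath$ is concave, with gradient matrix $E_n=\Ex\hat E$. This matrix is non-increasing in $\Gamma$ and lies between $0$ and $\Gamma^{-1}$. The growth bound is the Gaussian maximum-entropy bound. It remains to prove differentiability and $H=0$.

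\emph{Step 1: an identity from rotation invariance.} Let $\Omega$ be antisymmetric. Replacing $\mb{O}$ by $e^{t\Omega}\mb{O}$ does not change $F_n$. It is equivalent to observing $\xi$ with the matrix
\[ \Lambda_t=\begin{pmatrix}a_1\mb{I}&c\,e^{t\Omega}\\c\,e^{-t\Omega}&a_2\mb{I}\end{pmatrix}. \]
So the second derivative at $t=0$ vanishes. By Fact~\ref{fact:hess}, this says that
\[ \Ex\big[c\tr(\Sigma_{12}\Omega^2)-c^2\tr(\Sigma_{12}\Omega\Sigma_{12}\Omega)+c^2\tr(\Sigma_{11}\Omega\Sigma_{22}\Omega)\big]=0 . \]
Sum over $\Omega=\mb{e}_i\mb{e}_l^T-\mb{e}_l\mb{e}_i^T$ with $i<l$, using $\sum\Omega D\Omega=D^T-(\tr D)\mb{I}$. For $c>0$ this gives
\begin{equation}\label{eq:ward}
\Ex\Big[\Big(1-\frac1n\Big)\hat E_{12}+c\det\hat E\Big]=\frac c{n^2}\,\Ex\big[\tr(\Sigma_{11}\Sigma_{22})-\norm{\Sigma_{12}}_F^2\big].
\end{equation}
The right side is at most $c\,\Ex\norm{\Sigma}_F^2/n^2$ in absolute value.

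\emph{Step 2: differentiability.} Fix $\Gamma_0=\Gamma+\tau\mb{I}$ at which the concave function $\tau\mapsto F(\Gamma+\tau\mb{I})$ is differentiable. This excludes only countably many $\tau$. Convergence of concave functions gives
\[ \lim_{\eta\downarrow0}\limsup_n\,\tr\big(E_n(\Gamma_0-\eta\mb{I})-E_n(\Gamma_0+\eta\mb{I})\big)=0 . \]
On the operator-norm ball of radius $\eta$ about $\Gamma_0$, the matrix $E_n$ lies between the two matrices in this display. Hence $F$ is differentiable at $\Gamma_0$, with gradient matrix $E$ say, and $E_n(\Gamma_n)\to E$ whenever $\Gamma_n\to\Gamma_0$.

The derivative of $\tr E_n$ in the direction $\mb{I}$ is $-\Ex\norm{\Sigma}_F^2/n$, and $0\le\tr E_n\le2B$. So there is $\Gamma_n=\Gamma_0+\tau_n\mb{I}$, with $0\le\tau_n\le n^{-1/2}$, at which $\Ex\norm{\Sigma}_F^2\le2Bn^{3/2}$. We work at $\Gamma_n$, where the right side of \eqref{eq:ward} tends to zero.

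\emph{Step 3: concentration of $\hat E$.} Let $x\in\mathbb{R}^2$ be a unit vector. Add the observation $\sqrt\eta\,(x_1\mb{T}_1+x_2\mb{O}\mb{T}_2)+\mb{Z}'$, with fresh noise. This is equivalent to replacing $\Gamma_n$ by $\Gamma_n+\eta xx^T$. Let $J$ be the resulting increase in the information density. By hypothesis, in $L^1$,
\[ J/n\to F(\Gamma_0+\eta xx^T)-F(\Gamma_0)=\tfrac\eta2\,x^TEx+o(\eta). \]
The conditional mean of $J$ given $(\mb{Y}_{\Gamma_n},\mb{O})$ is the mutual information of the new observation under the posterior law. It is therefore at most $\frac{n\eta}2x^T\hat Ex$. Letting $n\to\infty$ and then $\eta\to0$, we obtain $\Ex(x^TEx-x^T\hat Ex)_+\to0$. Since $\Ex\hat E\to E$, it follows that $x^T\hat Ex\to x^TEx$ in $L^1$. Thus $\hat E\to E$, and \eqref{eq:ward} gives $H(E)=0$.
\end{IEEEproof}

\begin{lem}\label{lem:formula}
Let $\rho_1,\rho_2$ be the transforms of profiles $\psi_1,\psi_2$. With $V=\operatorname{diag}(v_1,v_2)$, the function
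\[ G(\Gamma)=\min_{v\in[0,B]^2}\Big[\rho_1(v_1)+\rho_2(v_2)+\tfrac12\log\det(\mb{I}+V\Gamma)\Big] \]
is admissible, and equals $\psi_1(a_1)+\psi_2(a_2)$ when $c=0$.
\end{lem}
\begin{IEEEproof}
The diagonal values follow from Lemma~\ref{lem:dual}, and the growth bound from taking $v=(B,B)$. The last term is concave in $\Gamma$. Its gradient matrix is $E_v=(V^{-1}+\Gamma)^{-1}$, extended by continuity to singular $V$. We have $0\preceq E_v\preceq\Gamma^{-1}$, $\tr E_v\le2B$ and $H(E_v)=0$. Also, $E_v$ is non-decreasing in $v$, with strictly increasing trace, and is non-increasing in $\Gamma$.

We now use Topkis's argument \cite{Topkis78}. Let $g_\tau(v)$ be the objective at $\Gamma+\tau\mb{I}$. It is submodular, because the mixed derivative of $\log\det(\mb{I}+V\Gamma)$ in $v$ is $-c^2/\det(\mb{I}+V\Gamma)^2$. Let $v$ and $v'$ be minimizers at $\tau<\tau'$. Submodularity gives $g_\tau(v\wedge v')\le g_\tau(v')$. The increment of the objective from $\tau$ to $\tau'$ is strictly increasing in $v$, so $v\wedge v'=v'$. Thus the minimizers decrease with $\tau$, and are unique for all but countably many $\tau$. Where the minimizer is unique, $G$ is differentiable with gradient matrix $E_v$.
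\end{IEEEproof}

\begin{lem}\label{lem:unique}
Two admissible functions that agree when $c=0$ agree whenever $c\ge0$.
\end{lem}
\begin{IEEEproof}
Call them $F$ and $G$. Put $f(\Gamma)=\frac1\epsilon\int_0^\epsilon F(\Gamma+\tau\mb{I})\,d\tau$, so that $F\le f\le F+B\epsilon$. At any $\Gamma\succ0$ with $c>0$, dominated convergence shows that $f$ is differentiable. Its gradient matrix $\bar E$ is the average of $E(\tau)$ over $[0,\epsilon]$.

The determinant is a quadratic form on $2\times2$ matrices. So the average of $\det E(\tau)$ exceeds $\det\bar E$ by half the double average of $\det(E(\tau)-E(\tau'))$. These differences are semidefinite, so their determinants are non-negative. Hence
\begin{equation}\label{eq:sub}
H(\bar E)\le0 .
\end{equation}

For $\lambda>0$, let $\pi(\Gamma)=\lambda(c+\tr\Gamma+\tr\Gamma^{-1})$. By the growth bound, $f-G-\pi$ attains its maximum over $\{\Gamma\succ0,\ c\ge0\}$. Suppose that $c>0$ at a maximizer. There the concave function $G$ is touched from below by a differentiable function. So $G$ is differentiable there, with gradient matrix $E'$ given by
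\[ \bar E-E'=\lambda\Big[\begin{pmatrix}0&1\\1&0\end{pmatrix}+2\mb{I}-2\Gamma^{-2}\Big]. \]
The gradient matrices of $G$ at $\Gamma+\tau\mb{I}$ converge to $E'$ as $\tau\downarrow0$. Hence $H(E')=0$ and $0\preceq E'\preceq\Gamma^{-1}$.

Let $\tilde E=(\bar E+E')/2$. Then $\det\bar E-\det E'=\tr(\adj(\tilde E)(\bar E-E'))$, and $(\Gamma^{-2})_{12}=-c\tr\Gamma/(\det\Gamma)^2$. Therefore
\[ \frac{H(\bar E)-H(E')}\lambda=1+2c\big(\tr\tilde E-\tilde E_{12}\big)+2c\Big(\frac{\tr\Gamma}{(\det\Gamma)^2}-\tr\big(\adj(\tilde E)\Gamma^{-2}\big)\Big). \]
The second term is non-negative because $\tilde E\succeq0$. The third is non-negative because $\adj\tilde E\preceq\adj(\Gamma^{-1})=\Gamma/\det\Gamma$. Thus $H(\bar E)\ge\lambda$, which contradicts \eqref{eq:sub}.

So the maximum occurs at $c=0$, where it is at most $B\epsilon$. Letting $\lambda,\epsilon\to0$ gives $F\le G$, and continuity extends this to singular $\Gamma$. Now exchange $F$ and $G$.
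\end{IEEEproof}

\emph{Proof of Theorem \ref{thm:sum}}:

Multiplying a signal by $h\ne0$ replaces its transform by $\rho(v/h^2)$, and signals with $h=0$ can be dropped. So we may take all $h_j=1$. We may also omit the side variables. Indeed, every subsequence has a further subsequence along which, almost surely, the conditional laws given the $W_j$ have the stated profiles. One obtains this first for rational $s$, and then for all $s$ by equicontinuity.

Let $K=2$. We claim that $\phi_{\mb{T}}(\Gamma)\to G(\Gamma)$ in probability whenever $c\ge0$. Otherwise there are $\Gamma_*$ and $\delta>0$ such that, along a subsequence, $\abs{\phi_{\mb{T}}(\Gamma_*)-G(\Gamma_*)}>\delta$ with probability at least $\delta$. For diagonal $\Gamma$, independence gives $\phi_{\mb{T}}(\Gamma)\to\psi_1(a_1)+\psi_2(a_2)$ in probability. After removing an event of probability $o(1)$, we may assume that this convergence is uniform in $\mb{T}$ for each rational diagonal $\Gamma$.

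Divide what remains of the bad event into cells, using the functions $\phi_{\mb{T}}(\Gamma)$ with $\Gamma$ rational. Choose a cell of probability at least $e^{-o(n)}$. By equicontinuity, along a subsequence $\phi_{\mb{t}}$ converges on the cell to a function $F$, uniformly in $\mb{t}$ and in bounded $\Gamma$. This $F$ agrees with $G$ when $c=0$, but not at $\Gamma_*$.

By the concentration and conditioning bounds, the law conditioned on the cell satisfies the hypothesis of Lemma~\ref{lem:limit}. That lemma does not require $\mb{T}_1$ and $\mb{T}_2$ to be independent. So $F$ is admissible, contradicting Lemmas~\ref{lem:formula} and \ref{lem:unique}. This proves the claim.

Now take $a_1=a_2=c=s$. We find that $\mb{T}_1+\mb{O}\mb{T}_2$ has, given $\mb{O}$, the profile
\[ \psi_{12}(s)=\min_{v_1,v_2}[\rho_1(v_1)+\rho_2(v_2)+C(s(v_1+v_2))]. \]
Since $\mb{O}_1\mb{T}_1+\mb{O}_2\mb{T}_2=\mb{O}_1(\mb{T}_1+\mb{O}\mb{T}_2)$, with $\mb{O}=\mb{O}_1^{-1}\mb{O}_2$ independent of $\mb{O}_1$, this settles $K=2$.

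For larger $K$, merge the first two signals in this way and use induction. If $\rho_{12}$ is the transform of $\psi_{12}$, then Lemma~\ref{lem:dual} gives, for every $y\ge0$,
\[ \min_u[\rho_{12}(u)+C(u+y)]=C(y)+\psi_{12}\Big(\frac1{1+y}\Big)=\min_{v_1,v_2}[\rho_1(v_1)+\rho_2(v_2)+C(v_1+v_2+y)]. \]
So the formula for $K-1$ signals becomes the formula for $K$.
\hfill$\blacksquare$

\section{The Power Needed to Move a Gaussian State}\label{sec:state}
In this section we show that \eqref{eq:power} is necessary for an arbitrary encoder. Let $\mc{W}_2$ denote the quadratic Wasserstein distance on $\mathbb{R}^n$, and let $h(\cdot)$ denote differential entropy. The following is the integrated form of the inequality $\mathrm{EVI}_{0,n}$ for the heat flow, with time measured by the added variance.

\begin{fact}\label{fact:evi}
\cite{EKS15} Let $\mu$ and $\nu$ be probability measures on $\mathbb{R}^n$ with finite second moments, and let $h(\nu)$ be finite. Put $\mu_t=\mu*\mc{N}(0,t\mb{I})$. For every $\tau>0$,
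\[ \mc{W}_2^2(\mu,\nu)\ge\mc{W}_2^2(\mu_\tau,\nu)+n\int_0^\tau\big(e^{(h(\nu)-h(\mu_t))/n}-1\big)\,dt . \]
\end{fact}

\begin{lem}\label{lem:power}
Let $(W,\mb{S},\mb{T})$ be jointly distributed, with $W$ finitely valued. Suppose that $\mb{T}$ has profile $\bar\psi$ given $W$, with transform $\bar\rho$, and that
\[ \Ex\abs{\mb{T}}^2\to p,\qquad\Ex\abs{\mb{S}}^2\to\sigma^2>0,\qquad h(\mb{S}|W)\ge\tfrac n2\log(2\pi e\sigma^2)-o(n). \]
Let $p=v_0\ge\dots\ge v_q\ge v_{q+1}=0$. Put $w_i=\sigma^2e^{-2\bar\rho(v_i)}$ for $i\le q$, and $w_{q+1}=0$. Then
\[ \liminf\Ex\abs{\mb{T}-\mb{S}}^2\ge\sum_{i=1}^{q+1}\big(\sqrt{v_{i-1}-v_i}-\sqrt{w_{i-1}-w_i}\big)^2 . \]
\end{lem}
\begin{IEEEproof}
Let $\gamma=\limsup\frac1n\Ex\langle\mb{S},\mb{T}\rangle$. Since $w_0=\sigma^2$, the claim is equivalent to
\begin{equation}\label{eq:corr}
\gamma\le\sum_{i=1}^{q+1}\sqrt{(v_{i-1}-v_i)(w_{i-1}-w_i)} .
\end{equation}
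The conditional entropy power of $\mb{T}+\sqrt t\,\mb{Z}$ given $W$ tends to $N(t)=te^{2\bar\psi(1/t)}$. For $\theta>0$, apply Fact~\ref{fact:evi} to the conditional laws of $\mb{T}$ and $\theta\mb{S}$ given $W$, and drop the term $\mc{W}_2^2(\mu_\tau,\nu)$. Average over $W$ with Jensen's inequality, and pass to the limit with Fatou's lemma. This gives
\[ p+\theta^2\sigma^2-2\theta\gamma\ge\int_0^\tau\Big(\frac{\theta\sigma}{\sqrt{N(t)}}-1\Big)dt . \]
With $\theta\sigma=\sqrt{\tau+p}$, it becomes
\[ \gamma\le\sqrt{w_0(\tau+v_0)}-\frac12\int_0^\tau\frac{\sigma\,dt}{\sqrt{N(t)}} . \]

By the definition of $\bar\rho$, we have $\sigma^2/N(t)\ge w_i/(t+v_i)$ for every $i\le q$. Take any $\tau=t_0\ge t_1\ge\dots\ge t_{q+1}=0$, and use the $i$th bound on $[t_{i+1},t_i]$. Integrating,
\begin{equation}\label{eq:brackets}
\gamma\le\sum_{i=1}^q\Big[\sqrt{w_{i-1}(t_i+v_{i-1})}-\sqrt{w_i(t_i+v_i)}\Big]+\sqrt{w_qv_q}.
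\end{equation}

It remains to choose the $t_i$. Repeated levels contribute nothing, so assume $v_0>\dots>v_q$. The function
\[ w(v)=\sigma^2e^{-2\bar\rho(v)}=\sigma^2\inf_{s\ge0}\,(1+sv)e^{-2\bar\psi(s)} \]
is concave, non-decreasing and non-negative. So the chord slopes $\alpha_i=(w_{i-1}-w_i)/(v_{i-1}-v_i)$ satisfy $0\le\alpha_1\le\dots\le\alpha_q$. When $\alpha_i>0$, set
\[ t_i=\frac{w_i}{\alpha_i}-v_i=\frac{w_{i-1}}{\alpha_i}-v_{i-1}. \]
These numbers are non-increasing in $i$, because the slopes are non-decreasing. They are non-negative, because each chord, extended to $v=0$, lies above $w(0)\ge0$. For this choice, the $i$th bracket in \eqref{eq:brackets} equals $\sqrt{\alpha_i}\,(v_{i-1}-v_i)$, which is the $i$th term of \eqref{eq:corr}.

The indices with $\alpha_i=0$ come first. For them take $t_i=\tau$, and let $\tau\to\infty$. Their brackets tend to zero, and \eqref{eq:corr} follows.
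\end{IEEEproof}

\section{The Converse for Isotropic Codes}\label{sec:conv}
\emph{Proof of Theorem \ref{thm:main}(b)}:

Suppose that the success probability is bounded away from zero along a subsequence. We construct parameters satisfying \eqref{eq:power}--\eqref{eq:dec}.

\emph{Step 1: passing to profiles.} Fix a realization of the encoders whose success probability is at least the average. Rename $\mb{O}_j^{-1}\mb{S}_j$ as $\mb{S}_j$, and put $\mb{T}_j=\mb{S}_j+f_j(W_{\mc{M}_j},\mb{S}_j)$. The pairs $\omega_j=(W_{\mc{M}_j},\mb{S}_j)$ are independent of each other and of the rotations, and
\[ \mb{Y}_k=\sum_jh_{kj}\mb{O}_j\mb{T}_j+\mb{Z}_k . \]

Condition each $\omega_j$ on the power constraint and on $\abs{\mb{S}_j}^2$ being within $n^{-1/4}$ of $\sigma_j^2$. These events have probability bounded away from zero. The $\abs{\mb{T}_j}$ are now bounded, and the success probability is still at least some $\epsilon>0$.

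Divide the range of $\omega_j$ into cells as in Section~\ref{sec:tools}. Use the function $\abs{\mb{T}_j}^2$ and the functions $\frac1n\Ex[\imath(\mb{T}_j;\sqrt s\,\mb{T}_j+\mb{Z}|W_{\mc{A}})\mid\omega_j]$, for rational $s$ and $\mc{A}\subseteq\mc{M}_j$. There are $e^{o(n)}$ products of cells. So one of them has probability at least $e^{-o(n)}$ and conditional success probability at least $\epsilon/2$. Condition on it and pass to a subsequence. The $\omega_j$ remain independent, and the following hold.
\begin{itemize}
\item $\abs{\mb{T}_j}^2$ tends to a constant $p_j$.
\item For each $\mc{A}\subseteq\mc{M}_j$, $\mb{T}_j$ has a profile $\psi_j^{\mc{A}}$ given $W_{\mc{A}}$, with transform $\rho_j^{\mc{A}}$.
\item The law of $\omega_j$ has density at most $e^{o(n)}$ with respect to its original law.
\end{itemize}
By the last property, $W_{\mc{A}}$ has entropy $nR(\mc{A})+o(n)$. For the same reason, if $\sigma_j>0$, then $h(\mb{S}_j|W_{\mc{M}_j})\ge\frac n2\log(2\pi e\sigma_j^2)-o(n)$.

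Write $\psi_j,\rho_j$ for $\mc{A}=\emptyset$, and $\bar\psi_j,\bar\rho_j$ for $\mc{A}=\mc{M}_j$. By the chain rule,
\begin{equation}\label{eq:chain}
\psi_j(s)-\psi_j^{\mc{A}}(s)=\lim\tfrac1nI(W_{\mc{A}};\sqrt s\,\mb{T}_j+\mb{Z})\le R(\mc{A}).
\end{equation}
Hence $\rho_j\le\rho_j^{\mc{A}}+R(\mc{A})$ and $\bar\rho_j\le\rho_j^{\mc{A}}$. Say that $\mc{A}$ is \emph{resolved} at $s$ if equality holds in \eqref{eq:chain}. This means that the conditional entropy of $W_{\mc{A}}$ given $\sqrt s\,\mb{T}_j+\mb{Z}$ is $o(n)$. The property is preserved by increasing $s$ and by taking unions.

\emph{Step 2: the depth of each receiver.} Fix $k$, and let $\mc{D}_{kj}=\mc{D}_k\cap\mc{M}_j$. Define
\[ \Phi_k(v)=\sum_j\rho_j(v_j)+C\Big(\sum_jh_{kj}^2v_j\Big). \]
Let $\tilde\Phi_k$ be the same expression with $\rho_j^{\mc{D}_{kj}}$ in place of $\rho_j$. Apply Theorem~\ref{thm:sum} with and without the side variables $W_{\mc{D}_{kj}}$, and subtract. This gives, in probability,
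\[ \tfrac1n\,\imath\big(W_{\mc{D}_k};\mb{Y}_k\mid(\mb{O}_j)_j\big)\to\min\Phi_k-\min\tilde\Phi_k . \]
Each value of $W_{\mc{D}_k}$ has probability at most $e^{-nR(\mc{D}_k)+o(n)}$, and the decoding regions are disjoint. So the probability of decoding correctly while this information density is below $n(R(\mc{D}_k)-\delta)$ is at most $e^{-n\delta+o(n)}$. Since the success probability does not vanish,
\[ \min\Phi_k\ge\min\tilde\Phi_k+R(\mc{D}_k). \]

Let $\tilde v$ minimize $\tilde\Phi_k$, with $\tilde v_j\le p_j$. Compare the last display with the inequalities $\rho_j\le\rho_j^{\mc{D}_{kj}}+R(\mc{D}_{kj})$. We see that $\tilde v$ also minimizes $\Phi_k$, and that each of these inequalities is an equality at $\tilde v_j$.

Put
\[ s_j(v)=\frac{h_{kj}^2}{1+\sum_{l\ne j}h_{kl}^2v_l}. \]
With the other coordinates fixed, $\Phi_k$ equals $\rho_j(v_j)+C(s_j(v)v_j)$ plus a constant, and likewise for $\tilde\Phi_k$. Applying Lemma~\ref{lem:dual} to both shows that $\mc{D}_{kj}$ is resolved at $s_j(\tilde v)$.

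Among the minimizers of $\Phi_k$ that lie coordinatewise below $\tilde v$, choose one with the smallest coordinate sum. Call it $u_k=(u_{kj})_j$, and put $s_{kj}=s_j(u_k)\ge s_j(\tilde v)$. Then $\rho_j(u_{kj})$ is finite, and
\begin{equation}\label{eq:depth}
u_{kj}=v_j^*(s_{kj}),\qquad\mc{D}_{kj}\text{ is resolved at }s_{kj},
\end{equation}
where $v_j^*$ is the smallest minimizer in Lemma~\ref{lem:dual} for $\psi_j$.

\emph{Step 3: layers and bins.} For each $j$, sort the numbers $u_{kj}$ into $v_{j1}\ge\dots\ge v_{jq}$, and let $d_{kj}$ be the position of $u_{kj}$. Put $v_{j0}=p_j$ and $v_{j,q+1}=0$. Define
\[ Q_{ji}=v_{j,i-1}-v_{ji},\qquad r_{ji}=\bar\rho_j(v_{ji})-\bar\rho_j(v_{j,i-1}),\qquad m_{ji}=\rho_j(v_{ji})-\rho_j(v_{j,i-1})-r_{ji}. \]
Clearly $Q_{ji},r_{ji}\ge0$. To see that $m_{ji}\ge0$, drop the index $j$, and let $v<u$ and $s,t\ge0$. We claim that
\[ [\psi(s)-C(su)]+[\bar\psi(t)-C(tv)]\le\rho(v)+\bar\rho(u). \]
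If $s\ge t$, exchanging $u$ and $v$ does not decrease the left side, because $C(su)-C(sv)$ is non-decreasing in $s$. If $s<t$, exchanging $\psi$ and $\bar\psi$ does not decrease it, because $\psi-\bar\psi$ is non-decreasing by \eqref{eq:chain}. Either exchange proves the claim. Taking suprema gives $\rho(u)+\bar\rho(v)\le\rho(v)+\bar\rho(u)$, as required.

\emph{Step 4: the power constraint.} Since $\bar\rho_j(p_j)=0$, the numbers in Definition~\ref{def:region} are $w_{ji}=\sigma_j^2e^{-2\bar\rho_j(v_{ji})}$ for $i\le q$. If $\sigma_j>0$, then \eqref{eq:power} follows from Lemma~\ref{lem:power} and $\abs{\mb{T}_j-\mb{S}_j}^2\le P_j$. If $\sigma_j=0$, it is the inequality $p_j\le P_j$.

\emph{Step 5: the message constraint.} Fix $j$ and $i$, and write $\mc{A}=\mc{A}_{ji}$. Let $s$ be the largest $s_{kj}$ among the receivers with $d_{kj}\le i$. By \eqref{eq:depth}, $\mc{A}$ is resolved at $s$, and $v_{ji}\le v_j^*(s)$. On $[s,\infty)$ the profiles $\psi_j$ and $\psi_j^{\mc{A}}$ differ by the constant $R(\mc{A})$. They therefore have the same right derivative at $s$, and hence the same $v^*(s)$. By Lemma~\ref{lem:dual}, both transforms at $v_{ji}$ are suprema over $[s,\infty)$. So
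\[ R(\mc{A})=\rho_j(v_{ji})-\rho_j^{\mc{A}}(v_{ji})\le\rho_j(v_{ji})-\bar\rho_j(v_{ji})=\sum_{l\le i}m_{jl}, \]
which is \eqref{eq:msg}.

\emph{Step 6: the decoding constraint.} Fix $k$ and a set $\mc{J}$ of layers with $i\le d_{kj}$. Let $y_j$ be the total power of the layers of transmitter $j$ in $\mc{J}$. These layers correspond to non-overlapping intervals in $[u_{kj},p_j]$ of total length $y_j$. The rate $m_{ji}+r_{ji}$ is the drop of $\rho_j$ across the corresponding interval. Since $\rho_j$ is convex, sliding the intervals down to $u_{kj}$ cannot decrease these drops. Using also $\Phi_k(u_k+y)\ge\Phi_k(u_k)$ and $N_k=1+\sum_jh_{kj}^2u_{kj}$, we get
\[ \sum_{(j,i)\in\mc{J}}(m_{ji}+r_{ji})\le\sum_j[\rho_j(u_{kj})-\rho_j(u_{kj}+y_j)]\le C\Big(\frac1{N_k}\sum_jh_{kj}^2y_j\Big). \]
This is \eqref{eq:dec}. Hence $R\in\mc{R}(P)$.
\hfill$\blacksquare$

\section{Conclusion}
For single-hop scalar Gaussian networks with an independent state at each transmitter, the superposition and binning modules of \cite{VT12} are complete among isotropic codes. Whatever an arbitrary isotropic ensemble achieves can be approached with one nested SPARC per receiver at each transmitter. Any scheme that does better must rely on the relative orientation of different transmitters' codes.

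The proof does not cover correlated states, states that reach the receivers through other gains than the signal, multiple antennas or relays. It also leaves open the corresponding question for distributed source coding, which is whether nested SPARCs are optimal among independently rotated quantizers.

\end{document}
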